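# UNIQUENESS, STABILITY AND UNIVERSALITY IN THE INVERSE PROBLEM FOR THE MARKOWITZ VECTOR VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the solution set of a vector variational inequality determines its parameters, for the long-only Markowitz problem with unknown expected returns and covariances. The solution set is a polygon. We prove that the inverse problem is universal: modulo transformations that never change the solution set, the parameters belonging to one polygon can form a space homeomorphic to any compact semialgebraic set. Deciding whether given portfolios are all efficient for some parameters is $\exists\mathbb R$-complete. Even for uniquely determined parameters, the Hölder exponent of stability can be exponentially small in the number of assets. In contrast, suppose that some efficient portfolio holds all assets and that, on both sides of it, assets leave one at a time, without returning and with strict complementarity. Then uniqueness is equivalent to a linear rank condition, and it implies Lipschitz stability.

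**Keywords.** Inverse problem, vector variational inequality, Markowitz problem, identifiability, universality.

**Mathematics Subject Classification.** 49J40, 49N45, 90C29, 91G10, 68Q17.

## 1. INTRODUCTION

A vector variational inequality, in the sense of Giannessi [8], usually has a continuum of solutions, corresponding to different trade-offs between its criteria. The inverse problem asks for the coefficients when solutions are observed but the trade-offs are not. Following work on scalar problems [11], Hebestreit, Khan and Tammer [9] introduced a regularized output least-squares method for this task, proved that minimizers exist, and applied the result to the Markowitz problem. This leaves open whether the data determine the coefficients, how stably they do so, and whether the coefficients can be computed. We address these questions for that application.

Let $l\ge3$ and $C=\{x\in\mathbb R^l_{\geq}\mid \sum_i x_i=1\}$. A *market* is a pair $a=(\mu,\Sigma)$, where $\Sigma$ is a symmetric positive definite matrix and $\mu\in\mathbb R^l$ has a unique largest entry. This excludes constant $\mu$, which would explain every measurement. Write $\mu(x)=\mu^\top x$ and $\Sigma(x,y)=x^\top\Sigma y$. The direct problem is to find $x\in C$ such that

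$$\begin{pmatrix}-\mu(y-x)\\ 2\Sigma(x,y-x)\end{pmatrix}\notin-\operatorname{int}\mathbb R^2_{\geq},\quad\text{for every }y\in C.\tag{1.1}$$

Its solution set $\mathcal S(a)$ consists of the efficient portfolios and is a polygonal arc [12].

Some non-uniqueness is unavoidable. Let $z$ be the minimum variance portfolio of $a$. We call a market $a'$ *equivalent* to $a$ if, on the affine hull of $C$,

$$\mu'(x)=\alpha\mu(x)+c,\qquad \Sigma'(x,x)=\beta\Sigma(x,x)+\gamma\,\mu(x-z)^2+c',\tag{1.2}$$

with constants $\alpha,\beta>0$ and $\gamma,c,c'\in\mathbb R$. Equivalent markets have the same solution set (Lemma 2.1). Denote the class of $a$ by $[a]$, and give

$$\mathcal M(P):=\{[a]\mid\mathcal S(a)=P\}$$

the quotient topology. We call $a$ *identifiable* if $\mathcal M(\mathcal S(a))$ is a single point.

Our main result, Theorem 3.2, turns a system of quadratic equations with a bounded set of nonnegative solutions into a polygon $P$ such that $\mathcal M(P)$ is homeomorphic to this set. Given a bound, the construction takes polynomial time. Section 4 derives the consequences for non-uniqueness, complexity and stability.

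These polygons have just one corner at which several assets leave together. For the *regular* markets of Section 3.1, where no such corner occurs and no asset returns, Theorem 3.1 reduces identification to linear algebra. A regular market can be identifiable only if there are at least seven assets and its minimum variance portfolio omits at least three. Both numbers are sharp.

The closest earlier work is the following. Dong and Zeng [5] define identifiability for multiobjective problems, give a procedure for testing it, and exhibit different problems with the same efficient set. Gebken and Peitz [7] assume that the weights are part of the data, which makes the problem linear. The parameter is also observed in inverse parametric optimization [10]. Bertsimas, Gupta and Paschalidis [2] describe the means and covariances compatible with one optimal portfolio, and Yu, Wang and Dong [14] infer risk preferences from portfolios. We know of no earlier uniqueness or universality theorem for $(\mu,\Sigma)$ given the long-only efficient set.

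Encoding equations in a realization problem is the idea of Mnëv [13]; see [4] for Nash equilibria. The link between matrices of the form (2.2) below and tridiagonal matrices is classical [6].

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** Put $n=l-1$, $T=\{u\in\mathbb R^l\mid\sum_iu_i=0\}$, $g_i(x)=x_i$ and $I_k=\{1,\dots,k\}$. Relations between $\mu$, the $g_i$ and the functionals $\Sigma x:=\Sigma(x,\cdot)$ are understood in $T^*$. For $Z\subsetneq I_l$, the $g_i$ with $i\in Z$ are independent. We denote their span by $U(Z)$ and their convex cone by $K(Z)$. The *zero set* of $x\in C$ is $Z(x)=\{i\mid x_i=0\}$, and $d_H$ is the Hausdorff distance.

**2.2. Preliminaries.** Let $x_a(t)$ minimize $\frac12\Sigma(x,x)-t\mu(x)$ over $C$. For $x\in C$,

$$x=x_a(t)\iff \Sigma x-t\mu\in K(Z(x)).\tag{2.1}$$

The point $x_a(t)$ is continuous in $(a,t)$. It equals the vertex of largest return for large $t$, locally uniformly in $a$. A separation argument gives $\mathcal S(a)=\{x_a(t)\mid t\ge0\}$, so $\mathcal S$ is continuous for $d_H$.

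For $u=x_a(t')-x_a(t)$ we have $\Sigma(u,u)\le(t'-t)\mu(u)$. Hence $\mu$ is injective on $\mathcal S(a)$, and $\mu(x_a(t))$ is nondecreasing.

**Lemma 2.1.** *Relation (1.2) is an equivalence relation, and it implies $\mathcal S(a')=\mathcal S(a)$.*

*Proof.* For $x=x_a(t)$ define $t'$ by $\alpha t'=\beta t+\gamma\mu(x-z)$. Then $\Sigma'x-t'\mu'=\beta(\Sigma x-t\mu)$, so $x=x_{a'}(t')$. In particular $x_{a'}(0)=z$, which gives symmetry and transitivity. As $t$ runs through $[0,\infty)$, $t'$ takes every nonnegative value. Thus $\mathcal S(a')\subseteq\mathcal S(a)$, and equality follows by symmetry. $\square$

**Definition 2.1.** A polygonal arc $P\subset C$ with successive corners $x^{-q},\dots,x^0,\dots,x^n$, $q\ge0$, is *nested* if, after renumbering the assets,

- $Z(x^k)=I_k$ for $1\le k\le n$;
- $Z(x^{-j})=Z_{\min(j+1,q)}$ for $0\le j\le q$, where $\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_q$ and $1\notin Z_1$.

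It is *simple* if in addition $|Z_j|=j$ for all $j$. In this case $h_j$ denotes the $g_i$ with $i\in Z_j\setminus Z_{j-1}$.

The *upper edges* have directions $d_k=x^{k+1}-x^k$ and zero sets $I_k$, for $0\le k<n$. The *lower edges* have directions $f_j=x^{-j}-x^{-j+1}$ and zero sets $Z_j$, for $1\le j\le q$. The open *central edge*, from $x^0$ to $x^1$, holds all assets. The $d_k$ form a basis of $T$.

**Definition 2.2.** A *pair* $(\mu,\Sigma)$ consists of a linear and a symmetric bilinear form on $T$. It is *definite* if $\Sigma$ is positive definite. It *fits* $P$ if there are numbers $\tau_k,\theta_j$ with

$$\Sigma d_k-\tau_k\mu\in U(I_k),\qquad \Sigma f_j+\theta_j\mu\in U(Z_j)$$

for all edges.

For a fitting pair, put $w_k=\mu(d_k)$. Then

$$\Sigma(d_j,d_k)=\tau_jw_k\qquad(j\le k).\tag{2.2}$$

If the pair is definite, $\mu$ vanishes on no edge direction, so $\tau_k$ and $\theta_j$ are unique. We then put

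$$\xi^k=\sum_{0\le i<k}(\Sigma d_i-\tau_i\mu),\qquad \xi^{-j}=\sum_{i=1}^j(\Sigma f_i+\theta_i\mu),$$

and consider the conditions

$$\begin{gathered}\tau_k>0,\quad\theta_j>0,\quad\xi^{k+1}\in K(I_k),\quad\xi^{-j}\in K(Z_j),\\ -\mu\text{ is a strictly positive combination of }g_1,\dots,g_n.\end{gathered}\tag{2.3}$$

**Lemma 2.2.** *Let $P$ be nested.*

(i) *If $\mathcal S(a)$ contains two points of every open edge, then $a$ fits $P$ and $\Sigma x^0\in\mathbb R\mu$. If $q\ge1$, then also $\xi^{-1}\in K(Z_1)$.*

(ii) *If $\mathcal S(a)=P$, then $x_a(0)=x^{-q}$ and (2.3) holds.*

(iii) *A definite pair that fits $P$ and satisfies (2.3) extends to a market $a$ with $\mathcal S(a)=P$.*

(iv) *Let $\mathcal S(a)=\mathcal S(a')=P$. If $\mu'=\alpha\mu$ and $\Sigma'=\beta\Sigma+\gamma\mu\otimes\mu$ on $T$, with $\beta>0$, then $a'$ is equivalent to $a$.*

*Proof.* (i) Subtracting (2.1) at two points of each edge shows that $a$ fits $P$. Along the central edge $\Sigma x\in\mathbb R\mu$, so $\Sigma x^0=t_0\mu$ for some $t_0$. Define

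$$t_{k+1}=t_k+\tau_k,\qquad t_{-j}=t_{-j+1}-\theta_j,\tag{2.4}$$

and interpolate affinely on the edges to obtain a function $t(x)$ on $P$. Then $\Sigma x-t(x)\mu$ interpolates the $\xi^k$.

On an edge with zero set $Z$, the number $t(x)$ is the only $t$ with $\Sigma x-t\mu\in U(Z)$. Hence $\Sigma x-t(x)\mu\in K(Z)$ at each point of the open edge that lies in $\mathcal S(a)$. On the first lower edge, this functional is a positive multiple of $\xi^{-1}$.

(ii) The cone conditions follow by passing to the endpoints of the edges. Being injective on the arc $P$, the function $\mu$ is strictly monotone along it. Its maximum lies at a vertex of $C$, and $x^{-q}$ is not a vertex. So $\mu$ increases from $x^{-q}=x_a(0)$ to $x^n$, which gives the other conditions.

(iii) Put $t_0=\sum_j\theta_j$ and use (2.4), so that $t_{-q}=0$. Extend $\mu$ by $\mu_l=0$. There is a unique symmetric matrix whose quadratic form on the affine hull of $C$ is

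$$\Sigma(x-x^0,x-x^0)+2t_0\mu(x-x^0)+c,\tag{2.5}$$

and it is positive definite for large $c$. By (2.1) and (2.3), $x=x_a(t(x))$ on $P$, and $x_a(t)=x^n$ for $t\ge t_n$.

(iv) By (ii), $\alpha>0$, and $z=x^{-q}$ minimizes both variances. The function $\Sigma'(x,x)-\beta\Sigma(x,x)-\gamma\mu(x-z)^2$ is affine on the affine hull of $C$. Differentiating at $x^0$ shows that its differential is a multiple of $\mu$. Differentiating at $z$ along the adjacent edge, which lies in the same open face as $z$, shows that this multiple is zero. $\square$

For a simple polygon $P$, let $\mathcal L(P)$ be the linear space of symmetric maps $H:T^*\to T$ with

$$Hg_k\in\operatorname{span}(d_0,\dots,d_k)\quad(1\le k<n),\qquad Hh_j\in\operatorname{span}(d_0,f_1,\dots,f_j)\quad(1\le j\le q).\tag{2.6}$$

It depends only on $P$ and contains $d_0\otimes d_0$.

**Lemma 2.3.** *If a definite pair fits the simple polygon $P$, then $G:=\Sigma^{-1}\in\mathcal L(P)$. If $\dim\mathcal L(P)=2$, every other such pair has the form $(\alpha\mu,\beta\Sigma+\gamma\mu\otimes\mu)$ with $\alpha\ne0$ and $\beta>0$.*

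*Proof.* The map $\Sigma$ sends $\operatorname{span}(d_0,\dots,d_k)$ into $\mathbb R\mu+U(I_k)$, and hence onto it by dimension. The same argument applies to $d_0,f_1,\dots,f_j$, which are independent by their zero patterns. This proves (2.6).

If $\dim\mathcal L(P)=2$, then $G'=\beta^{-1}G+\gamma'd_0\otimes d_0$. Testing with a nonzero functional that annihilates $d_0$ shows that the coefficient of $G$ is positive. Now invert, and use $\Sigma d_0=\tau_0\mu$ and $\Sigma'd_0=\tau_0'\mu'$. $\square$

## 3. UNIQUENESS AND UNIVERSALITY RESULTS FOR THE INVERSE PROBLEM

**3.1. Identification of regular markets.** We call $a$ *regular* if $\mathcal S(a)$ is a simple polygon and all coefficients of $\xi^{k+1}\in K(I_k)$ and $\xi^{-j}\in K(Z_j)$ are strictly positive. Equivalence multiplies these functionals by $\beta$, so it preserves regularity.

Regular markets form an open set, on which the zero sets are locally constant and the corners are locally rational functions of $a$. Indeed, each edge lies on the line traced by the minimizer of $\frac12\Sigma(x,x)-t\mu(x)$ on the affine hull of its face. The corner $x^{-q}$ corresponds to $t=0$. Every other corner is a transversal crossing of such a line with a coordinate hyperplane, and the next line passes through it at the same $t$. For a nearby market this recipe gives nearby corners, times and multipliers. All strict inequalities persist, so (2.1) applies.

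We need one example from linear algebra.

**Lemma 3.1.** *Let $n\ge6$, and let $e_0,\dots,e_{n-1}$ be the unit vectors of $\mathbb R^n$. There are a symmetric tridiagonal matrix $J$, with ones on both adjacent diagonals, and vectors $h_1,h_2,h_3$ such that:*

(a) *$e_0,Jh_1,Jh_2,Jh_3$ are independent;*

(b) *every symmetric tridiagonal $H$ with $Hh_j\in\operatorname{span}(e_0,Jh_1,\dots,Jh_j)$ for $j=1,2,3$ lies in $\operatorname{span}(J,e_0e_0^\top)$.*

*Proof.* For $n=6$, let $J$ have diagonal $(0,0,0,0,0,1)$, and take $h_1=e_2+e_5$, $h_2=e_1+e_4$, $h_3=e_0+e_3$. Modulo $e_0$,

$$Jh_1=e_1+e_3+e_4+e_5,\qquad Jh_2=e_2+e_3+e_5,\qquad Jh_3=e_1+e_2+e_4.$$

These vectors are already independent in the coordinates $2,4,5$.

Let $H$ be as in (b). After subtracting a multiple of $J$ we have $Hh_1=0$, that is, $H_{12}=H_{22}=H_{23}=H_{45}=H_{55}=0$. Then $Hh_2$ has zero coordinates $2$ and $5$, so it vanishes modulo $e_0$. This gives $H_{11}=H_{34}=H_{44}=0$. Now $Hh_3$ has zero coordinates $2,4,5$, whence $H_{01}=H_{33}=0$. Only $H_{00}$ remains.

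We continue by induction, keeping $\sigma_0:=(h_{1,0},h_{2,0},h_{3,0})\neq0$. Add an index $-1$, with $J_{-1,-1}=0$, and choose the new entries $\sigma_{-1}\in\mathbb R^3$ of the $h_j$ independent of $\sigma_0$. Property (a) persists.

A matrix $H$ as in (b) for the enlarged problem restricts to one for the old problem. After subtracting a multiple of $J$, it is therefore supported on the indices $-1,0$. The old property (a) then gives $Hh_j\in\mathbb Re_{-1}$. Row $0$ reads $H_{0,-1}\sigma_{-1}+H_{00}\sigma_0=0$, so both entries vanish. $\square$

**Theorem 3.1.** *Let $a$ be regular and $P=\mathcal S(a)$.*

(i) *The market $a$ is identifiable if and only if $\dim\mathcal L(P)=2$.*

(ii) *In this case, for every compact set $A$ of markets there is $c>0$ with*
$$\operatorname{dist}(a',[a])\le c\,d_H(\mathcal S(a'),P),\quad\text{for every }a'\in A.$$

(iii) *If $l\le6$ or $q\le2$, then $a$ is not identifiable.*

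(iv) *For every $l\ge7$, the regular markets with $q\ge3$ and $Z_3=\{l-2,l-1,l\}$ form a non-empty open set. An open subset of full measure in it consists of identifiable markets.*

*Proof.* (i) Sufficiency follows from Lemmas 2.3 and 2.2(iv).

If $\dim\mathcal L(P)>2$, choose $H\in\mathcal L(P)$ near $G$ and outside $\operatorname{span}(G,d_0\otimes d_0)$. Put $\Sigma'=H^{-1}$ and $\mu'=\Sigma'd_0/\tau_0$. By continuity, $\mu',g_1,\dots,g_k$ are independent for $k<n$, so $H$ maps their span onto $\operatorname{span}(d_0,\dots,d_k)$. The same holds for the lower edges. Thus $(\mu',\Sigma')$ fits $P$, and regularity gives (2.3). Lemma 2.2(iii) yields a market with solution set $P$. By the choice of $H$, it is not equivalent to $a$.

(ii) Otherwise there are $a_\nu\in A$ with $\operatorname{dist}(a_\nu,[a])>\nu\delta_\nu$, where $\delta_\nu=d_H(\mathcal S(a_\nu),P)$. Then $\delta_\nu\to0$, and a subsequence converges to some $a^*$ with $\mathcal S(a^*)=P$. This market is equivalent to $a$ and hence regular. So the corners of $\mathcal S(a_\nu)$ converge to those of $P$.

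Two fixed interior points of an edge of $P$ eventually lie within $\delta_\nu$ of the corresponding edge of $\mathcal S(a_\nu)$. The supporting lines therefore differ by $O(\delta_\nu)$, and by transversality so do all corners other than $x^{-q}$. The same bound holds for this endpoint, since each of the two endpoints is within $\delta_\nu$ of the other polygon's initial edge.

Consequently $G_\nu$ satisfies (2.6) up to $O(\delta_\nu)$, and lies within $O(\delta_\nu)$ of $\operatorname{span}(G^*,d_0\otimes d_0)$. As in Lemma 2.3, on $T$ we obtain

$$\mu_\nu=\alpha_\nu\mu^*+O(\delta_\nu),\qquad\Sigma_\nu=\beta_\nu\Sigma^*+\gamma_\nu\mu^*\otimes\mu^*+O(\delta_\nu),$$

with $(\alpha_\nu,\beta_\nu,\gamma_\nu)\to(1,1,0)$. The two differentiations in the proof of Lemma 2.2(iv) now give (1.2) up to $O(\delta_\nu)$. Hence $\operatorname{dist}(a_\nu,[a^*])=O(\delta_\nu)$, a contradiction.

(iii) The space $U(I_k)$ is the annihilator of $d_k,\dots,d_{n-1}$. The first group of conditions in (2.6) therefore says that $H$ is tridiagonal in the basis $(d_k)$. This leaves $2n-1$ parameters, and the condition on $h_j$ imposes at most $n-1-j$ equations. So

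$$\dim\mathcal L(P)\ge2n-1-\sum_{j=1}^q(n-1-j).$$

Since $q\le n-1$, the right-hand side is at least $3$ if $q\le2$ or $n\le5$.

(iv) Let $\Sigma$ be the Euclidean form on $T$ and let $\mu_i=i$. Project the line $s\mu$, $s\in\mathbb R$, onto $C$. The projection has coordinates $\max(s\mu_i+c(s),0)$. As $s$ increases from $0$, the assets $1,2,\dots$ leave one at a time. As $s$ decreases, the assets $l,l-1,\dots$ leave. Cut this path inside its third lower edge.

If $m_S$ is the mean of the $\mu_i$ over the support $S$ of an edge, then

$$\Sigma d_k-\tau_k\mu=\tau_k\sum_{i\notin S}(m_S-\mu_i)g_i,\qquad\Sigma f_j+\theta_j\mu=\theta_j\sum_{i\notin S}(\mu_i-m_S)g_i.\tag{3.1}$$

All coefficients are positive. Lemma 2.2(iii) thus gives a regular market of the required kind.

Next, consider the linear system for a symmetric $H$,

$$\begin{aligned}Hg_k\wedge d\wedge Gg_1\wedge\dots\wedge Gg_k&=0\qquad(k\le n-2),\\ Hh_j\wedge d\wedge Gh_1\wedge\dots\wedge Gh_j&=0\qquad(j\le3).\end{aligned}$$

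Its coefficients are polynomials in a symmetric map $G$, a vector $d$ and $n+1$ functionals. By Lemma 3.1, its kernel has dimension two for $G=J$, $d=e_0$ and $g_k=e_{k-1}$.

The kernel still has dimension at most two after a small perturbation making any $n$ of the functionals independent. After rescaling them and changing coordinates, they become the coordinate functionals on $T$, in any prescribed order. For these functionals, the kernel therefore has dimension at most two outside the zero set of a nonzero polynomial in $(G,d)$.

The map $a\mapsto(G,G\mu)$ is a submersion. For $d=G\mu$ the kernel contains $\mathcal L(\mathcal S(a))$, so (i) applies. $\square$

**Remark 3.1.** For an identifiable regular market, reconstruction requires only linear algebra. Choose a positive definite $H\in\mathcal L(P)$, take the pair $(H^{-1}d_0,H^{-1})$, and extend it by (2.5).

**3.2. Universality.** Let $L_j,M_j,N_j$ be linear forms on $\mathbb R^r$ with integer coefficients, and let $c_j\in\mathbb Z$. Consider

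$$L_j(y)M_j(y)=N_j(y)+c_j,\qquad j=1,\dots,s,\tag{3.2}$$

and let $V$ be the set of its solutions in $\mathbb R^r_{\geq}$. We assume:

- (V) An integer $\Lambda\ge2$ bounds $r$, $s$, the absolute values of all coefficients, and the coordinates of all points of $V$.

We can now state the main result.

**Theorem 3.2.** *Assume (V). In time polynomial in $r$, $s$ and $\log\Lambda$, one can construct a nested polygon $P$ with rational corners and*

$$l=5r+3s+18,\qquad q=3,\qquad |Z_j|=2r+j\quad(j=1,2,3),$$

*together with a map $Y(a)\in\mathbb R^r$ that is rational in $\mu$ over $\mathbb Q$, such that:*

(i) *$Y$ induces a homeomorphism $\mathcal M(P)\to V$;*

(ii) *if $\mathcal S(a)$ contains two points of every open edge of $P$, then $Y(a)\in V$.*

The idea is to insert many short edges into the polygon of a fixed identifiable market. Their numbers $w_k,\tau_k$ will carry the variables, and the products in (2.2) will enforce (3.2).

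Below, $\varepsilon>0$ is rational and all implied constants are bounded by a fixed power of $\Lambda$. Every smallness requirement therefore holds for $\varepsilon=\Lambda^{-c}$, with a sufficiently large absolute integer $c$.

**Lemma 3.2.** *There is a rational regular market $(\bar\mu,\bar\Sigma)$ with seven assets whose polygon $\bar P$ has $q=3$, $(h_1,h_2,h_3)=(g_7,g_6,g_5)$ and $\dim\mathcal L(\bar P)=2$, and which has the following properties.*

- (S1) *$\bar\Sigma\bar d_j-\bar\tau_j\bar\mu=\sum_{i\le j}\lambda_{ji}g_i$ for $1\le j\le5$, and $-\bar\mu=\sum_{i\le6}\lambda_{6i}g_i$, where $\lambda_{j1}>\dots>\lambda_{jj}>0$.*
- (S2) *$\bar\Sigma\bar f_j+\bar\theta_j\bar\mu=\sum_{i\le j}\kappa_{ji}h_i$ for $j=1,2,3$, where all $\kappa_{ji}>0$.*
- (S3) *The numbers $\nu_j:=-\bar\mu(\bar f_j)>0$ satisfy $\nu_1/\bar\theta_1\ne\nu_2/\bar\theta_2$.*

*Proof.* The market in (3.1) satisfies (S1) and (S2). For it, $\nu_j/\bar\theta_j=\sum_{i\in S}(\mu_i-m_S)^2$ equals $35/2$ for $j=1$ and $10$ for $j=2$. These conditions are open, so Theorem 3.1(iv) provides a nearby rational market as required. $\square$

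We call this market the *seed*. Next we encode (3.2).

Put $m=5r+3s+11$, and call $k=0,\dots,m-1$ the *sites*. Each site receives a weight $\varphi_k$ and two linear forms $A_k,B_k$ on $\mathbb R^r$. For $p,p'\in\mathbb R^m$ put

$$W_k=\sum_{j>k}\varphi_j(1+p_j),\qquad W'_k=\sum_{j>k}\varphi_j(j+1+p'_j),$$

$$Q_k(p,p')=W_k(k+1+p'_k)-W'_k(1+p_k).$$

Write $A(y)=(A_k(y))_k$ and $B(y)=(B_k(y))_k$, and let $E=\{A(y)+B(y')\mid y,y'\in\mathbb R^r\}\subset\mathbb R^m$.

**Lemma 3.3.** *The weights, the forms and a vector $Q^*\in\mathbb R^m$ can be chosen as follows.*

(a) *The last $2r$ sites, called registers, carry $(A_k,B_k)=(-\varepsilon y_v,0)$ and $(0,\varepsilon y_v)$ for $v=1,\dots,r$. The forms at all other sites $k\ge1$ have coefficients $O(\varepsilon^2)$. Moreover, $\sum_kA_k=\sum_kB_k=0$ and $\varphi_k,Q_k^*=O(1)$.*

(b) *The vector $\varphi$ is orthogonal to $(1)_k$, to $(k+1)_k$ and to $E$.*

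(c) *For every $y$, the vector $Q(A(y),B(y))-Q^*$ has $s$ entries $\varepsilon^4(N_j+c_j-L_jM_j)(y)$, and its other entries vanish.*

(d) *If $p,p'\in E$ and $Q(p,p')-Q^*\in E$, then $p=A(y)$ and $p'=B(y)$ for a solution $y\in\mathbb R^r$ of (3.2).*

*Proof.* We fill the sites in decreasing order. Weights not mentioned are zero. A *switch* consists of two consecutive sites with zero forms. The vectors $(1,k+1)$ and $(1,k+2)$ form a basis of $\mathbb Z^2$. Integer weights on a switch can therefore move the value of $(W,W')$ at $p=p'=0$ to any integer vector.

Place, in this order:

1. the registers;
2. a switch to $(1,0)$, then $r$ sites with forms $(\varepsilon^2y_v,0)$;
3. a switch to $(0,1)$, then $r$ sites with forms $(0,\varepsilon^2y_v)$;
4. a switch to $(1,1)$, then $r$ sites with forms $(\varepsilon^2y_v,\varepsilon^2y_v)$;
5. a switch to $(0,0)$, then one block of three sites for each equation;
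6. a switch to $(0,0)$, then site $0$, whose forms make both sums in (a) vanish.

If block $j$ occupies the sites $k+1,k,k-1$, put $u=2(j-1)$ and use the following data.

| site | $\varphi$ | $A$ | $B$ |
|---|---|---|---|
| $k+1$ | $1$ | $0$ | $\varepsilon^2L_j$ |
| $k$ | $0$ | $\varepsilon^2M_j$ | $\varepsilon^2(L_j+(u+k+2)M_j)+\varepsilon^4N_j$ |
| $k-1$ | $-1$ | $0$ | $\varepsilon^2L_j$ |

Let $Q^*=Q(0,0)$, except that $\varepsilon^4c_j$ is subtracted at the middle site of block $j$. This gives (a).

For $p,p'\in E$, the outer sites of a block have equal entries and opposite weights. Hence $(W,W')$ enters block $j$ as $(0,u)$ and leaves it as $(0,u+2)$. Outside the blocks it is independent of $p,p'$. Together with the last switch, this proves (b). It also shows that, outside the blocks,

$$Q_k(p,p')-Q^*_k=W_kp'_k-W'_kp_k.\tag{3.3}$$

For $p=A(y)$ and $p'=B(y)$, the right-hand side of (3.3) vanishes. At the three sites of block $j$, substitution gives

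$$Q_{k+1}=-u,\qquad Q_k=-u-1+\varepsilon^4(N_j-L_jM_j)(y),\qquad Q_{k-1}=-u-2.$$

This proves (c).

For (d), note that (3.3) vanishes at the registers. An element of $E$ that vanishes there is zero, so $Q(p,p')=Q^*$. Write $p=A(y)+B(y'')$ and $p'=A(y''')+B(y')$. By (3.3), the groups 2, 3 and 4 give $y'''=0$, $y''=0$ and $y'=y$, respectively. Now apply (c). $\square$

*Proof of Theorem 3.2.* The proof has four parts.

**(I). Construction of the polygon.** Let $l=m+7$. Asset $k+1$ belongs to site $k$, and the last seven assets are those of the seed. The seed's tangent space $\bar T$ is thus a subspace of $T$ on which $g_1,\dots,g_m$ vanish, and $(h_1,h_2,h_3)=(g_l,g_{l-1},g_{l-2})$.

Call the $2r$ assets of the registers *special*. Denote their functionals by $g'_v$ and $g''_v$, according to the two kinds of register in Lemma 3.3(a). Call the other assets $i\le m$ *ordinary*. Define $d_0,\dots,d_{m-1}\in T$ by

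$$\begin{gathered}g_i(d_k)=-\varepsilon^2\delta_{i,k+1}\quad(i\text{ ordinary}),\qquad g'_v(d_k)=\varepsilon A_k(e_v),\qquad g''_v(d_k)=-\varepsilon B_k(e_v),\\ g_{m+1}(d_k)=\varepsilon,\qquad g_{m+3}(d_k)=g_{m+4}(d_k)=0,\end{gathered}$$

and by the triangular system

$$\sum_{i\le j}\kappa_{ji}h_i(d_k)=\bar\theta_j\varepsilon^2-\nu_j\varepsilon^3(k+1)+\delta_{j3}\varepsilon^5Q_k^*,\qquad j=1,2,3.\tag{3.4}$$

The remaining coordinate is fixed by $d_k\in T$. We have

$$h_j(d_k)=O(\varepsilon^2),\qquad h_1(d_k)>0,\qquad g_{m+2}(d_k)=-\varepsilon+O(\varepsilon^2).$$

Put $\Phi=\sum_k\varphi_kd_k$, and let $\hat f_1=\bar f_1$, $\hat f_2=\bar f_2$, $\hat f_3=\bar f_3+\Phi$. By Lemma 3.3(b), the special functionals and $h_1,h_2$ vanish on $\Phi$. Define the corners by

$$\begin{gathered}x^{m+k}=\bar x^k\ \ (1\le k\le6),\qquad x^m=\bar x^1-\ell_0\bar d_0,\qquad x^k=x^{k+1}-d_k\ \ (0\le k<m),\\ x^{-1}=x^0+\ell_1\hat f_1,\qquad x^{-2}=x^{-1}+\ell_2\hat f_2,\qquad x^{-3}=x^{-2}+\varepsilon(\hat f_3+\zeta\hat f_2).\end{gathered}$$

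Here $\ell_0,\ell_1,\ell_2,\zeta$ are determined successively by

$$h_1(x^0)=h_2(x^{-1})=h_3(x^{-2})=h_3(x^{-3})=0.$$

Since $h_1(\bar d_0)$, $h_2(\bar f_1)$ and $h_3(\bar f_2)$ are nonzero constants, $\ell_i=1+O(\varepsilon^2)$ and $\zeta=O(\varepsilon^2)$.

We check the zero sets.

- An ordinary asset $i$ has holding $\varepsilon^2+O(\varepsilon^3)$ at $x^{-3},\dots,x^{i-1}$, and zero afterwards.
- A special asset $i$ has holding $\varepsilon^2+O(\varepsilon^3)$ at $x^1,\dots,x^{i-1}$, and zero at all other corners.
- The seed coordinates of $x^0,\dots,x^m$ are within $O(\varepsilon)$ of $\bar x^0$, and $h_1(x^k)>0$ for $k\ge1$.
- The seed coordinates of $x^{-1}$ are within $O(\varepsilon)$ of $\bar x^{-1}$, and those of $x^{-2},x^{-3}$ are within $O(\varepsilon)$ of $\bar x^{-2}$. Their zero coordinates agree exactly.

The open edges lie in distinct open faces, and the corners define a nested polygon $P$. Its set $Z_j$ consists of the special assets and those of $h_1,\dots,h_j$. All data are rational and computable in polynomial time.

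**(II). An identity for the lower edges.** For $p,p'\in\mathbb R^m$ put

$$w_k=\varepsilon^2(1+p_k),\qquad\tau_k=\varepsilon^3(k+1+p'_k)\qquad(k<m).$$

There is exactly one pair that agrees with the seed on $\bar T$ and satisfies

$$\mu(d_k)=w_k,\qquad\Sigma(d_k,u)=\tau_k\mu(u)\quad\text{for }u\in\operatorname{span}(d_k,\dots,d_{m-1})+\bar T.\tag{3.5}$$

Let $\sigma=\sum_k\varphi_k\tau_k$. Then $\Sigma\Phi=\sigma\mu$ on $\bar T$, and

$$\Sigma(\Phi,d_k)=w_k\sum_{j\le k}\varphi_j\tau_j+\tau_k\sum_{j>k}\varphi_jw_j=\sigma w_k+\varepsilon^5Q_k(p,p').$$

By (S2) and (3.4), the functional

$$\psi_j:=\Sigma\hat f_j+(\bar\theta_j-\delta_{j3}\sigma)\mu-\sum_{i\le j}\kappa_{ji}h_i$$

therefore vanishes on $\bar T$ and satisfies

$$\psi_j(d_k)=\bar\theta_j\varepsilon^2p_k-\nu_j\varepsilon^3p'_k+\delta_{j3}\varepsilon^5\big(Q_k(p,p')-Q^*_k\big).\tag{3.6}$$

If $p=A(y)$ and $p'=B(y)$ for a solution $y$ of (3.2), then $\sigma=0$ and

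$$\psi_j=\sum_vy_v\big(\varepsilon\bar\theta_jg'_v+\varepsilon^2\nu_jg''_v\big).\tag{3.7}$$

**(III). Every point of $V$ gives a market.** Let $y\in[0,\Lambda]^r$, and take the pair (3.5) with $p=A(y)$ and $p'=B(y)$.

In the basis of upper edges, $\Sigma$ has entries $\rho_{\min(j,k)}w_jw_k$, where $\rho_k=\tau_k/w_k$. Such a matrix is positive definite exactly when $0<\rho_0<\rho_1<\dots$. For $k<m$ we have $\rho_k=\varepsilon(k+1+O(\varepsilon))$. The remaining ratios are those of the seed, which are positive and increasing. Hence the pair is definite.

We use the following observation:

$(*)$ Let $b\le m$ and $\omega>0$. Suppose that $\psi\in T^*$ vanishes on $\bar T$ and on $d_k$ for $b\le k<m$. If $\psi(d_k)\le-\omega$ and $\psi(d_k)=O(\omega)$ for $k<b$, then $\psi$ is a strictly positive combination of $g_1,\dots,g_b$.

Indeed, $\psi\in U(I_b)$. Up to $O(\varepsilon)$, the functional $\varepsilon^{-2}g_i$ takes the value $-1$ on $d_{i-1}$, the value $1$ on $d_0$ if $i$ is special, and zero on the other $d_k$. For this limiting system, the coefficients of $\psi$ are $-\psi(d_{i-1})$ for $i\ge2$, and

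$$-\psi(d_0)-\sum_{i\le b,\ i\text{ special}}\psi(d_{i-1})$$

for $i=1$. All are at least $\omega$, and the perturbation changes them by $O(\varepsilon\omega)$. This proves $(*)$.

For $b<m$, apply $(*)$ to $\Sigma d_b-\tau_b\mu$. Its value on $d_k$, $k<b$, is

$$\tau_kw_b-\tau_bw_k=\varepsilon^5(k-b+O(\varepsilon)).$$

For the seed edges, apply $(*)$ with $b=m$ to $\Sigma\bar d_j-\bar\tau_j\mu-\sum_{i\le j}\lambda_{ji}g_{m+i}$. Its value on $d_k$ is $-\bar\tau_0\varepsilon^2+O(\varepsilon^3)$ for $j=0$. For $j\ge1$ it is

$$-(\lambda_{j1}-\lambda_{j2})\varepsilon+O(\varepsilon^2),\qquad\text{where }\lambda_{12}:=0.$$

The last formula, with $j=6$, also holds for $-\mu-\sum_i\lambda_{6i}g_{m+i}$. Thus the pair satisfies all requirements of Definition 2.2 and (2.3) concerning the upper edges and $-\mu$.

Now let $y\in V$. By (S2) and (3.7), $\Sigma\hat f_j+\bar\theta_j\mu\in K(Z_j)$. Adding $\zeta$ times the functional for $j=2$ to the one for $j=3$ preserves all signs, since $\zeta$ is small. The requirements on the lower edges therefore hold as well.

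Lemma 2.2(iii) gives a market $a(y)$ with $\mathcal S(a(y))=P$. We choose one constant $c$ in (2.5) for all $y\in[0,\Lambda]^r$. The same formulas then define a continuous family of markets $a(y)$ on this whole cube.

**(IV). Every market gives a point of $V$.** Suppose that $\mathcal S(a)$ contains two points of every open edge. By Lemma 2.2(i), $a$ fits $P$.

On $\bar T$, the functionals $g_1,\dots,g_m$ vanish and $\Sigma\Phi$ is a multiple of $\mu$. The restriction of $a$ to $\bar T$ therefore fits $\bar P$. By Lemma 2.3, there are $\alpha\ne0$, $\beta>0$ and $\gamma$ such that $(\alpha\mu,\beta\Sigma+\gamma\mu\otimes\mu)$ agrees with the seed on $\bar T$.

Replace $(\mu,\Sigma)$ by this pair. We do not need it to be definite. It still fits $P$, and the functional $\xi^{-1}\in K(Z_1)$ is multiplied by $\beta$. By (2.2), the pair has the form (3.5) for some $p,p'$.

Since the pair fits $P$, each $\psi_j$ is a combination of $\mu,h_1,h_2,h_3$ and the special functionals. On $\bar T$, the first four are independent, while $\psi_j$ and the special functionals vanish. Hence $\psi_j$ is a combination of the special functionals alone, that is,

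$$(\psi_j(d_k))_k\in E,\qquad j=1,2,3.$$

By (3.6) for $j=1,2$ and by (S3), we get $p,p'\in E$. The case $j=3$ then gives $Q(p,p')-Q^*\in E$. Lemma 3.3(d) yields $p=A(y)$ and $p'=B(y)$ for a solution $y$ of (3.2). Finally,

$$\xi^{-1}=\ell_1(\kappa_{11}h_1+\psi_1)\in K(Z_1),$$

so $y\ge0$ by (3.7). Thus $y\in V$.

Let $k$ be the register with $A_k=-\varepsilon y_v$. In terms of the original market,

$$y_v=Y_v(a):=\frac1\varepsilon\left(1-\frac{\bar\mu(\bar d_0)}{\varepsilon^2}\,\frac{\mu(d_k)}{\mu(\bar d_0)}\right).\tag{3.8}$$

This proves (ii).

If $\mathcal S(a)=P$, Lemma 2.2(iv) shows that $a$ is equivalent to $a(Y(a))$. The map $Y$ is continuous, constant on classes, and satisfies $Y(a(y))=y$. Hence $[a]\mapsto Y(a)$ and $y\mapsto[a(y)]$ are mutually inverse continuous maps, which proves (i). $\square$

## 4. APPLICATIONS TO THE IDENTIFICATION PROBLEM

We begin with the possible forms of non-uniqueness.

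**Theorem 4.1.**

(i) *Every compact semialgebraic set is homeomorphic to $\mathcal M(P)$ for a polygon $P$ with rational corners.*

(ii) *For every real algebraic number $\omega$, there is a polygon $P$ with rational corners such that $\mathcal M(P)$ is a single point and, whenever $\mathcal S(a)=P$, the field generated by the entries of $\mu$ contains $\omega$.*

*Proof.* (i) A compact semialgebraic set is homeomorphic to a finite simplicial complex [3, Theorem 9.2.1]. Such a complex is realized by $y\ge0$, $\sum_vy_v=1$, and $\prod_{v\in F}y_v=0$ for every non-face $F$. Introducing variables for the partial products gives a system (3.2) with a homeomorphic solution set. Apply Theorem 3.2.

(ii) We may assume $\omega>0$. Describe $\omega$ by its minimal polynomial and a rational isolating interval, with additional variables for the powers and the two slacks. Then $V$ is a point with first coordinate $\omega$. Apply Theorem 3.2 and (3.8). $\square$

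In particular, for each $N\ge1$ some polygon is the efficient set of exactly $N$ inequivalent markets.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of integer polynomial systems. It contains NP. By [1, Theorem 7], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

**Theorem 4.2.** *The following problems are $\exists\mathbb R$-complete.*

(i) *Given a nested polygon with rational corners, decide whether it equals $\mathcal S(a)$ for some market $a$.*

(ii) *Given rational portfolios $z_1,\dots,z_N$, decide whether the output least-squares functional*
$$a\mapsto\frac12\sum_{j=1}^N\min_{x\in\mathcal S(a)}\|x-z_j\|^2$$
*vanishes for some market.*

*Proof.* Positive definiteness can be expressed by a Cholesky factor with positive diagonal. Membership in $\exists\mathbb R$ then follows from Lemma 2.2(i)–(iii) for the first problem, and from (2.1) for the second.

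For hardness, add nonnegative slack variables for the bounds in the system from [1]. This gives a system (3.2) with $V\subseteq[0,3]^r$. By Theorem 3.2, $V\ne\emptyset$ exactly when $P$ is a solution set. This is also equivalent to the existence of a market for which the points at one third and two thirds of all edges are efficient. $\square$

Finally, we consider noisy measurements of the whole solution set. Let $A$ be a compact set of markets containing $a$, and let $R:A\to\mathbb R_{\geq}$ be lower semicontinuous. Given a non-empty compact set $z^\delta$ with $d_H(z^\delta,\mathcal S(a))\le\delta$, consider the following analogue of the functional in [9]:

$$J_\kappa(a')=\tfrac12d_H(\mathcal S(a'),z^\delta)^2+\kappa R(a'),\qquad a'\in A.$$

**Theorem 4.3.**

(i) *If $a$ is regular and identifiable, then $J_\kappa$ has minimizers for every $\kappa>0$. With $c$ from Theorem 3.1(ii), each minimizer $a_\kappa$ satisfies*
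$$\operatorname{dist}(a_\kappa,[a])\le c\big(2\delta+\sqrt{2\kappa R(a)}\big).$$
*The choice $\kappa=\delta^2$ thus gives the rate $O(\delta)$.*

(ii) *For every $r\ge1$ there are an identifiable market $a$ with $8r+18$ assets, markets $a_\eta\to a$, and constants $c_1,c_2>0$ such that, for small $\eta>0$,*
$$d_H(\mathcal S(a_\eta),\mathcal S(a))\le c_1\eta^{2^r},\qquad\operatorname{dist}(a_\eta,[a])\ge c_2\eta.$$
*Hence no Hölder estimate with exponent greater than $2^{-r}$ holds near $a$.*

*Proof.* (i) Minimizers exist because $\mathcal S$ is continuous. Comparison with $a$ gives $d_H(\mathcal S(a_\kappa),z^\delta)^2\le\delta^2+2\kappa R(a)$. Apply the triangle inequality and Theorem 3.1(ii).

(ii) Apply Theorem 3.2 to the standard repeated squaring system

$$y_v^2=y_{v+1}\quad(v<r),\qquad y_r^2=0.$$

Here $V=\{0\}$, so $a=a(0)$ is identifiable. Let $a_\eta=a(\eta,\eta^2,\dots,\eta^{2^{r-1}})$, using the family from part (III).

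Only the last equation is violated, and its residual is $\eta^{2^r}$. By Lemma 3.3(c) and (3.6), part (III) remains valid except for an error $O(\eta^{2^r})$ in $\psi_3$; constants may now depend on $r$. With the times (2.4), the points of $P$ therefore satisfy (2.1) for $a_\eta$ up to an error of this size. Uniform strong convexity gives the first estimate.

The function $Y_1$ is smooth near $a$, vanishes on $[a]$, and equals $\eta$ at $a_\eta$. This gives the second estimate. $\square$

The obstruction in (ii) does not depend on the regularizer. Data of accuracy $c_1\eta^{2^r}$ cannot distinguish $a$ from $a_\eta$. Every reconstruction method therefore makes an error of at least $\eta/2$ in the invariant $Y_1$ for one of these two markets.

## 5. CONCLUSION

For regular markets, identification from the efficient set is a linear problem, and uniqueness implies Lipschitz stability. Allowing a single corner at which several assets leave together makes the problem universal and $\exists\mathbb R$-complete. These lower bounds carry over to every class of vector variational or quasi-variational inequalities whose identification problem includes the one for (1.1).

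Our positive results do not cover efficient sets on which assets return, or which contain no portfolio holding all assets. We also do not know whether universality persists when assets may return but only one asset enters or leaves at each corner.
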